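\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{stmaryrd}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}[1]{\llbracket #1 \rrbracket}
\newcommand{\Ham}{\rho_{\mathrm{Ha}}}
\newcommand{\Rstar}{\underline{\mathcal{R}}^\star}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\itshape}{\par\medskip}

\title{A Short Proof of the Minimax Lower Bound\\ for Cost Sensitive Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamalaruban and Williamson proved a minimax lower bound for cost-sensitive
classification over a VC class under a margin condition. We give a short,
self-contained proof whose core is one application of the Cauchy--Schwarz
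inequality, comparing the learner with a blind guess. The proof needs no reduction
to hypothesis testing and treats all margins at once. It also improves the
dependence on the cost, to an order that we show is best possible.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In cost-sensitive binary classification a false positive costs $c\in(0,1)$ and a
false negative costs $\bar c=1-c$. The model suits tasks such as medical screening,
where one kind of mistake is far more serious than the other, so that
$m:=\min(c,\bar c)$ is small.

Methods for learning with unequal costs are well established
\cite{elkan,zadrozny}. The limits of all such methods were studied by Kamalaruban and
Williamson \cite[Theorem~4]{kw}, who extended a theorem of Massart and N\'ed\'elec
\cite[Theorem~4]{mn} for $c=1/2$. For a class of VC dimension $V\ge2$, a sample of
size $n\ge V$ and a margin $h\in[0,m]$, they bound the minimax risk by
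\begin{equation}
\label{eq:kw}
\Rstar~\ge~K\cdot m\cdot\min\left(\sqrt{\frac{mV}{n}},\ \frac{mV}{nh}\right),
\end{equation}
with an absolute constant $K>0$. We give a simpler proof of \eqref{eq:kw}. It also
removes the leading factor $m$ whenever $n\ge V/m$.

\paragraph{Minimax Lower Bounds}
Proofs of such bounds hide a random string of bits in the labels of a shattered set
\cite{ehkv,dl,mn}. We use the same family of distributions, centred at $c$ as in
\cite{kw}. The difficulty is to show that every learner gets a constant fraction of
the bits wrong. Two routes to this step are closest to our setting.
\begin{itemize}
\item Assouad's method \cite{assouad}, used for $c=1/2$ in \cite{mn,hr}, sets up a
two-point test for each bit, bounds its error through the Hellinger distance,
tensorizes that distance, and estimates the resulting square roots. The proof in
\cite{kw} follows this route. It develops cost-dependent versions of the lemmas of
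Le Cam and Assouad, a comparison of two divergences that is checked by a plot, and a
power series estimate. Small and large margins are then handled separately.
\item Arunachalam and de Wolf \cite{adw} give short information-theoretic proofs for
the noiseless and agnostic problems with equal costs. They bound from below the
mutual information that a good learner needs, show that it is subadditive over the
examples, and bound from above the information in one example.
\end{itemize}

We replace this step by a single chain of inequalities, display \eqref{eq:core}. Let
$N$ be the number of wrong bits, and imagine running the learner on labels unrelated
to the hidden string. Then $N$ is exactly binomial, whatever the learner does.
Cauchy--Schwarz bounds the true mean of $2^{-N}$ by two second moments in this
imaginary experiment, and each is a product that can be written down exactly. No
testing lemma, entropy inequality or comparison of divergences is needed, either by
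citation or in the course of the proof.

The change of measure itself is a known device. It is applied to packing sets with
the $\chi^2$-divergence in \cite[Theorem~2.6]{tsybakov}, and with R\'enyi divergences
in \cite{vj}, where active classification is one of the examples. Small-ball
probabilities replace packings in \cite{dw,cgz,evg}, and our Cauchy--Schwarz step is
a case of the H\"older bound in \cite[Theorem~2]{evg}. Exponential moments of the
loss are familiar from rate-distortion theory and from \cite{zhang}. Our contribution
is to combine these ideas so that no packing or small-ball estimate remains, and to
obtain from them the sharp form of \eqref{eq:kw} with one choice of parameters.

Section~\ref{sec:preliminaries} fixes the setting, Section~\ref{sec:hardness} states
the results, and Section~\ref{sec:conclusion} lists two further questions.
Appendix~\ref{sec:proofs} contains the complete proofs, which use no result from the
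works cited above.

\section{Preliminaries and Background}
\label{sec:preliminaries}

\subsection{Notation}
The indicator of a statement $A$ is $\ind{A}$, and $\sign(0)=1$. The Hamming distance
on $\{-1,1\}^d$ is $\Ham(b,b')=\sum_i\ind{b_i\ne b'_i}$. For distributions $P,Q$ on a
finite set $\mathcal O$ on which $Q$ is positive, put
\[
\chi^2(P\,\|\,Q)~:=~\sum_{o\in\mathcal O}\frac{(P(o)-Q(o))^2}{Q(o)}
~=~\sum_{o\in\mathcal O}\frac{P(o)^2}{Q(o)}-1 .
\]

\subsection{Cost-sensitive Binary Classification}
A parameter $\theta=(M,\eta)$ consists of a distribution $M$ on the instance space
$\X$ and a measurable function $\eta:\X\to[0,1]$. It determines the law $P_\theta$ of
an example $(\mathsf X,\mathsf Y)\in\X\times\{-1,1\}$: draw $\mathsf X\sim M$, and
set $\mathsf Y=1$ with probability $\eta(\mathsf X)$. A classifier
$f:\X\to\{-1,1\}$ has loss
\[
\ell(\theta,f)~:=~c\,P_\theta[f(\mathsf X)=1,\ \mathsf Y=-1]
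+\bar c\,P_\theta[f(\mathsf X)=-1,\ \mathsf Y=1].
\]
At a point $x$, predicting $-1$ costs $\bar c\,\eta(x)$ and predicting $1$ costs
$c\,(1-\eta(x))$. The difference is $\eta(x)-c$. Hence the \emph{Bayes classifier}
$f^\star_\theta=\sign(\eta-c)$ minimizes the loss, and the \emph{regret} has the
well-known form (see, e.g., \cite{scott})
\begin{equation}
\label{eq:regret}
\Delta\ell(\theta,f)~:=~\ell(\theta,f)-\ell(\theta,f^\star_\theta)
~=~\E_{\mathsf X\sim M}\Big[\,|\eta(\mathsf X)-c|\cdot
\ind{f(\mathsf X)\ne f^\star_\theta(\mathsf X)}\Big].
\end{equation}

\section{Hardness of the Cost-sensitive Classification Problem}
\label{sec:hardness}

We first state a bound for recovering a string of bits, and then its consequence for
classification.

\subsection{A Lower Bound for Parameter Estimation}

If one distribution $Q$ is close to every candidate, then no estimator recovers more
than seven eighths of the bits on average.

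\begin{proposition}
\label{prop:bits}
Let $n,d\ge1$. Let $Q$ and $P_b$, $b\in\{-1,1\}^d$, be distributions on a finite set
on which $Q$ is positive, with $\chi^2(P_b\,\|\,Q)\le d/(4n)$ for every $b$. Draw $b$
uniformly and then $\mathsf S\sim P_b^n$. Every possibly randomized estimate
$\hat b\in\{-1,1\}^d$ computed from $\mathsf S$ satisfies
$\E[\Ham(b,\hat b)]\ge d/8$.
\end{proposition}

\subsection{Minimax Lower Bounds for Cost-sensitive Classification}

Let $\F$ be a class of measurable classifiers and let $h\in[0,m]$. Following
\cite{kw}, let $\Theta_{h,\F}$ consist of the parameters $\theta=(M,\eta)$ for which
$f^\star_\theta\in\F$ and $|\eta(\mathsf X)-c|\ge h$ almost surely. The
\emph{minimax risk} is
\[
\Rstar~:=~\inf_{\hat f}\ \sup_{\theta\in\Theta_{h,\F}}\
\E\big[\Delta\ell(\theta,\hat f)\big],
\]
where $\hat f\in\F$ is the output of a possibly randomized learner on a sample
$\mathsf S\sim P_\theta^n$. If $\F$ has VC dimension $V$ (see
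Appendix~\ref{sec:vc}), put
\begin{equation}
\label{eq:rate}
r~:=~\min\left(m,\ \sqrt{\frac{mV}{n}},\ \frac{mV}{nh}\right).
\end{equation}
Here and in \eqref{eq:kw}, the last term is $+\infty$ when $h=0$.

\begin{theorem}
\label{thm:main}
Let $\F$ have finite VC dimension $V\ge2$. For all $c\in(0,1)$, $n\ge1$ and
$h\in[0,m]$, we have $\Rstar\ge r/128$. In particular, \eqref{eq:kw} holds for all
$n\ge V$ with $K=1/128$.
\end{theorem}

The proof applies equally to learners whose output lies outside $\F$. Taking $c=1/2$
gives the theorem of Massart and N\'ed\'elec, up to the constant. For $n\ge V/m$ the
bound has order $\sqrt{mV/n}$ at $h=0$ and order $V/n$ at $h=m$, in each case $1/m$
times the order in \eqref{eq:kw}. The next statement, which is not needed for
Theorem~\ref{thm:main}, shows that no bound depending only on $V,n,c,h$ can have a
larger order.

\begin{proposition}
\label{prop:sharp}
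If $\X$ has $V$ points and $\F=\{-1,1\}^{\X}$, then $\Rstar\le3r$.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

A comparison with blind guessing proves the lower bound of \cite{kw} and gives its
optimal dependence on the cost. Two questions lie outside the scope of this note.
\begin{enumerate}
\item For $c=1/2$, some classes, such as half-spaces, force an extra logarithmic
factor \cite{mn}. How does this factor depend on $c$?
\item What are the sharp rates for example-dependent costs, a setting proposed for
study in \cite{kw}?
\end{enumerate}

\appendix

\section{Proofs}
\label{sec:proofs}

\begin{restated}{Proposition~\ref{prop:bits}}
Let $n,d\ge1$. Let $Q$ and $P_b$, $b\in\{-1,1\}^d$, be distributions on a finite set
on which $Q$ is positive, with $\chi^2(P_b\,\|\,Q)\le d/(4n)$ for every $b$. Draw $b$
uniformly and then $\mathsf S\sim P_b^n$. Every possibly randomized estimate
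$\hat b\in\{-1,1\}^d$ computed from $\mathsf S$ satisfies
$\E[\Ham(b,\hat b)]\ge d/8$.
\end{restated}

\begin{proof}
Put $N=\Ham(b,\hat b)$. Write $\E_0$ for expectation when the same estimator is
instead given a sample $\mathsf S\sim Q^n$ independent of $b$. In that experiment $b$
is uniform and independent of $\hat b$, so $N$ counts the heads in $d$ fair coin
tosses and $\E_0[4^{-N}]=(5/8)^d$.

The true experiment has density $L=P_b^n(\mathsf S)/Q^n(\mathsf S)$ with respect to
this one. Since the $n$ observations are independent,
$\E_0[L^2\mid b]=(1+\chi^2(P_b\,\|\,Q))^n\le e^{d/4}$. By Jensen's inequality and
Cauchy--Schwarz,
\begin{equation}
\label{eq:core}
4^{-\E[N]}~\le~\big(\E[2^{-N}]\big)^2~=~\big(\E_0[L\,2^{-N}]\big)^2
~\le~\E_0[L^2]\,\E_0[4^{-N}]~\le~e^{d/4}(5/8)^d~\le~4^{-d/8},
\end{equation}
where the last step uses $e\,(5/8)^4<1/2$. Hence $\E[N]\ge d/8$.
\end{proof}

\begin{restated}{Theorem~\ref{thm:main}}
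Let $\F$ have finite VC dimension $V\ge2$. For all $c\in(0,1)$, $n\ge1$ and
$h\in[0,m]$, we have $\Rstar\ge r/128$. In particular, \eqref{eq:kw} holds for all
$n\ge V$ with $K=1/128$.
\end{restated}

\begin{proof}
Put $d=V-1$, $t=\max(h,r)$ and $p=r/(16dt)$. Then $0<t\le m$ and $dp\le1/16$, and
\eqref{eq:rate} gives $rt=\max(rh,r^2)\le mV/n$.

\smallskip
\textbf{Construction of the distributions:}
Let $x_0,\dots,x_d$ be shattered by $\F$. Let $M$ give mass $p$ to each of
$x_1,\dots,x_d$ and the remaining mass to $x_0$. For $b\in\{-1,1\}^d$ choose
$f_b\in\F$ with $f_b(x_0)=1$ and $f_b(x_i)=b_i$ for $i\ge1$, and set
\[
\theta_b=(M,\ c+tf_b),\qquad P_b=P_{\theta_b}.
\]
The function $c+tf_b$ takes values in $[0,1]$, lies at distance $t\ge h$ from $c$,
and has Bayes classifier $f_b$. Thus $\theta_b\in\Theta_{h,\F}$.

Let $Q$ have the same marginal $M$, with a positive label having probability $c+t$ at
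$x_0$ and probability $c$ at $x_1,\dots,x_d$. Each $P_b$ differs from $Q$ only at the
pairs $(x_i,\pm1)$ with $i\ge1$, and there by $\pm pt$. So $P_b$ is carried by the
finite support of $Q$, and since $c\bar c\ge m/2$,
\[
\chi^2(P_b\,\|\,Q)~=~d\left(\frac{(pt)^2}{pc}+\frac{(pt)^2}{p\bar c}\right)
~=~\frac{rt}{16\,c\bar c}~\le~\frac{V}{8n}~\le~\frac{d}{4n}.
\]

\textbf{Applying Proposition~\ref{prop:bits}:}
Given any learner $\hat f$, let $\hat b=(\hat f(x_1),\dots,\hat f(x_d))$. By
\eqref{eq:regret}, each wrong coordinate of $\hat b$ contributes $pt$ to the regret
under $\theta_b$. Averaging over a uniform $b$ gives
\[
\sup_{\theta\in\Theta_{h,\F}}\E\big[\Delta\ell(\theta,\hat f)\big]
~\ge~pt\,\E[\Ham(b,\hat b)]~\ge~\frac{ptd}{8}~=~\frac{r}{128}.
\]
Finally, if $n\ge V$, then $m$ and $\sqrt{mV/n}$ are both at most $1$. Hence
$m\min\big(\sqrt{mV/n},\,mV/(nh)\big)$ is at most each of the three terms in
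\eqref{eq:rate}, and \eqref{eq:kw} follows.
\end{proof}

This completes the proof of the lower bound. The remaining proof concerns only its
sharpness.

\begin{restated}{Proposition~\ref{prop:sharp}}
If $\X$ has $V$ points and $\F=\{-1,1\}^{\X}$, then $\Rstar\le3r$.
\end{restated}

\begin{proof}
The constant classifiers $1$ and $-1$ have loss at most $c$ and $\bar c$
respectively, which settles the case $r=m$. Otherwise $t=\max(h,r)$ satisfies
$t\le m$ and $rt=mV/n$. Consider the learner
\[
\hat f(x)=\sign\Big(\sum_{j=1}^n W_j(x)\Big),\qquad
W_j(x)=\ind{\mathsf X_j=x}\,\big(\ind{\mathsf Y_j=1}-c\big).
\]
Fix $(M,\eta)\in\Theta_{h,\F}$ and a point $x$ with mass $\mu>0$ and gap
$g=|\eta(x)-c|\ge t$. Each $W_j(x)$ has mean $\mu(\eta(x)-c)$ and second moment
$\mu\big(c\bar c+(1-2c)(\eta(x)-c)\big)\le\mu(m+g)$. By Chebyshev's inequality,
$\hat f(x)$ differs from the Bayes label with probability at most
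$(m+g)/(n\mu g^2)$. By \eqref{eq:regret}, the point $x$ therefore contributes at most
$(m+g)/(ng)\le2m/(nt)$ to the expected regret. All such points together contribute at
most $2mV/(nt)=2r$. The points with gap below $t$ have no mass if $t=h$, and
contribute at most $r$ in total if $t=r$.
\end{proof}

\section{VC Dimension}
\label{sec:vc}

A class $\F$ \emph{shatters} a finite subset of $\X$ if every assignment of signs to
that subset is the restriction of some member of $\F$. The \emph{VC dimension} of
$\F$ is the supremum of the sizes of the sets it shatters. The proof of
Theorem~\ref{thm:main} uses only the existence of one shattered set of size $V$.

\end{document}
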